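# Tight Error Floors for Gradient Tracking under Trust-Gated Edge Dropout

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic gradient tracking in which agents drop edges to neighbors whose messages differ from their own, as in the Byzantine-resilient method GT-PD of Dezhboro et al. Every mixing matrix remains symmetric and doubly stochastic. We show that the dropout nevertheless converts zero-mean gradient noise into a persistent bias, with no adversary present.

The known steady-state bound for GT-PD has the network term $\alpha^2\kappa^2\sigma^2/\gamma^4$, where $\gamma$ is the second-moment spectral gap. We prove that the exponent can be lowered to $3$ and no further. This holds even for positive semidefinite mixing, where static networks have exponent $1$. Every threshold gate on the distance between neighbors attains the exponent $3$ on a path, however mild the gate is. The normalized rule of GT-PD forces an exponent of at least $5/2$ for every fixed choice of parameters with tolerance $S_0<4$, while dropping only an $O(1/n)$ fraction of the edges. If its score drives two-tier dropout, the exponent $3$ is attained with two agents.

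## 1 Introduction

Gradient tracking lets networked agents minimize an average of local objectives without the bias caused by heterogeneous data [8]. Defenses against Byzantine agents can bring a bias back, because filtering messages usually destroys double stochasticity [9].

Dezhboro, Maleki, Adibi, Amini and Ramirez-Marquez [1] proposed GT-PD to avoid this. Each edge is dropped symmetrically, with a probability set by a trust score, and its weight is returned to the diagonal. Once the adversaries are isolated, they obtain the mean-square error

$$O\Big(\frac{\alpha\sigma^2}{\mu n}+\frac{\alpha^2\kappa^2\sigma^2}{\gamma^4}\Big).$$

We ask how far the second term can be improved. Static theory suggests a large gain: with self-weights of at least $1/2$, the network factor of gradient tracking is only $\gamma^{-1}$ [3, 4].

A trust score, however, reacts to gradient noise. When an agent draws an unusually large sample, it passes part of that sample to its neighbors. The next update subtracts the sample, and the neighbors should return their share. The gate has meanwhile seen the disagreement, and it sometimes blocks the return. If the two sides of the agent have different weights, more escapes on one side. These small transfers add up along the network.

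We prove the following results.

(i) For every retention rule allowed in [1], the network factor is at most $\gamma^{-3}$, and the tracking error is of order $\gamma^{-1}$ instead of $\gamma^{-2}$ (Theorem 2).

(ii) Every fixed threshold gate on the unnormalized score attains these bounds on a path with self-weights at least $1/2$. This holds simultaneously for the optimality gap, the consensus error and the tracking error, at every admissible step size (Theorem 9). The error is a bias, so averaging the iterates does not remove it.

(iii) The rule of GT-PD itself, with any fixed parameters satisfying $S_0<4$, has worst-case network factor at least $\gamma^{-5/2}$ (Theorem 9). In both (ii) and (iii), replaying the same masks against fresh noise gives zero bias and a factor of at most $\gamma^{-2}$.

(iv) A gate that retains strongly deviating neighbors with probability at most $p$ has worst-case consensus error $\Omega(\alpha^2\sigma^2/p^3)$, already between two honest agents (Theorem 10).

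**Related work.** Cubic upper bounds are due to Pu and Nedić [2] for static networks and to Alghunaim [5] for deterministic time-varying networks. Theorem 2 adapts the linear-system argument of [1, 2]; our main contribution is the lower bounds. Koloskova, Lin and Stich [3] obtained the factor $\gamma^{-1}$ for static symmetric matrices with spectrum bounded away from $-1$.

The closest lower bound is that of Alghunaim, Cai and Sayed [4]. They show that the cubic factor is necessary when an eigenvalue approaches $-1$. Their mechanism amplifies variance and disappears for positive semidefinite weights, whereas ours creates a bias under such weights. The works [2–5] treat the variant that also mixes the gradient step.

Lobel, Ozdaglar and Feijer [6] showed that subgradient methods can diverge when link probabilities decay to zero with the distance between agents. Their two-agent example is a precursor of Section 6, although our probabilities stay bounded below and the driving force is noise. Rectification of noise by an asymmetric periodic medium is the principle of Brownian ratchets [7], and our construction borrows that idea.

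## 2 Problem Setting and Gated Dropout

### 2.1 Network and Agents

There are $n$ honest agents minimizing $f=\frac1n\sum_i f_i$ over $\mathbb R^d$. The base matrix $W$ is symmetric and doubly stochastic. At iteration $k$, each edge $e$ has a mask $\xi_e^k\in\{0,1\}$. The matrix $W^k$ is obtained by moving the weight of every edge with $\xi_e^k=0$ to the diagonal. With the agents' variables stacked as rows and $x^0$ deterministic,

$$x^{k+1}=W^kx^k-\alpha y^k,\qquad y^{k+1}=W^ky^k+g^{k+1}-g^k,\qquad y^0=g^0. \tag{1}$$

These are the clean dynamics of [1, Section 4], in which adversaries are isolated and no honest message is clipped. We write $g_i^k=\nabla f_i(x_i^k)+\epsilon_i^k$ and use the assumptions of [1].

**Assumption 1 (Objectives).** Each $f_i$ is $L$-smooth, and $f$ is $\mu$-strongly convex with minimizer $x^*$. We set $\kappa=L/\mu$.

**Assumption 2 (Oracle and masks).** Let $\mathcal G^k\subset\mathcal F^k\subset\mathcal G^{k+1}$, where $\mathcal G^k$ is the history before the iteration-$k$ samples and $\mathcal F^k$ is the history before the iteration-$k$ masks. Given $\mathcal G^k$, the $\epsilon_i^k$ are independent, with mean zero and second moment at most $\sigma^2$. Given $\mathcal F^k$, the $\xi_e^k$ are independent Bernoulli$(p_e^k)$ variables, where $p_e^k$ is $\mathcal F^{k-1}$-measurable.

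Let $\bar v$ be the average row of $v$, and let $v_\perp=v-\mathbf 1\bar v$. Unmarked norms are Euclidean or Frobenius. The *gap* $\gamma$ is the largest number such that, almost surely,

$$\mathbb E\big[\|W^kv\|^2\mid\mathcal F^k\big]\le(1-\gamma)\|v\|^2\qquad\text{for all }k\text{ and all }v\perp\mathbf 1. \tag{2}$$

It equals $1-\bar\sigma_p^2$ in the notation of [1], and we assume that it is positive. A step size is *admissible* if

$$0<\alpha\le\min\Big\{\frac{\gamma^2}{31L},\ \frac{\gamma}{14L\sqrt\kappa}\Big\}. \tag{3}$$

Every step size allowed by [1, Theorem 16] is admissible. The three steady-state errors are

$$U_\infty=\limsup_k\mathbb E\|\bar x^k-x^*\|^2,\qquad C_\infty=\limsup_k\mathbb E\|x^k_\perp\|^2,\qquad T_\infty=\limsup_k\mathbb E\|y^k_\perp\|^2.$$

### 2.2 Trust Scores and Gates

**Definition 1 (Score).** Fix $\nu\in\{0,1\}$, $\eta_x\in(0,\infty]$ and $\eta_y\in(0,\infty)$. The score of $e=(i,j)$ at time $k$ is

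$$S_e^k=\frac{\|x_i^k-x_j^k\|^2}{\frac\nu2(\|x_i^k\|^2+\|x_j^k\|^2)+\eta_x^2}+\frac{\|y_i^k-y_j^k\|^2}{\frac\nu2(\|y_i^k\|^2+\|y_j^k\|^2)+\eta_y^2}.$$

It is *absolute* if $\nu=0$ and *relative* if $\nu=1$. The second summand is the *tracker score*.

**Definition 2 (Gate).** A gate with tolerance $S_0>0$ is a nonincreasing function $\varphi$ with $\varphi(S)=1$ for $S<S_0$ and $\varphi(S)<1$ for $S>S_0$. Its infimum $p_{\min}$ over the range of the score must be positive. The retention probabilities are $p_e^0=1$ and $p_e^{k+1}=\varphi(S_e^k)$.

GT-PD uses the relative score and $\varphi(S)=e^{-\lambda(S-S_0)_+}$ [1, Definition 5]. The relative tracker score has range $[0,4)$. Thus $S_0<4$ is exactly the condition under which the tracker channel alone can trigger a drop. The experiments of [1] use $S_0=3$.

### 2.3 Long-Run Averages

For a process with bounded first moments, define

$$\langle Z\rangle=\lim_K\frac1K\sum_{k<K}\mathbb E Z^k,$$

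where the limit is taken along a fixed free ultrafilter. This avoids assuming stationarity. The functional is linear, positive and invariant under time shifts. It satisfies the Cauchy–Schwarz inequality and $\langle Z\rangle\le\limsup_k\mathbb EZ^k$.

Our estimates do not depend on the ultrafilter. For $d=1$, a lower bound on $\langle\bar x-x^*\rangle$ is therefore a lower bound on

$$B_\infty=\liminf_K\frac1K\sum_{k<K}\mathbb E[\bar x^k-x^*].$$

Note that $U_\infty\ge B_\infty^2$.

## 3 Steady State under Arbitrary Retention Rules

We first bound the response of the tracker to noise alone. This is where one power of $\gamma$ is saved.

**Lemma 1 (Noise response).** *Let $\tilde y^0=\epsilon^0$ and $\tilde y^{k+1}=W^k\tilde y^k+\epsilon^{k+1}-\epsilon^k$. Then $\mathbb E\|\tilde y^k\|^2\le An\sigma^2$ with $A=5/\gamma$. If $W\succeq0$ and the mask sequence is independent of the noise sequence, one may take $A=2$.*

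*Proof.* The process $v^k=\tilde y^k-\epsilon^k$ is $\mathcal G^k$-measurable and has zero average. It satisfies $v^0=0$ and $v^{k+1}=W^kv^k-(I-W^k)\epsilon^k$. Given $\mathcal G^k$, the mask is independent of $\epsilon^k$, so the cross term vanishes:

$$\mathbb E\|v^{k+1}\|^2\le(1-\gamma)\mathbb E\|v^k\|^2+4n\sigma^2.$$

Hence $\mathbb E\|\tilde y^k\|^2\le(4/\gamma+1)n\sigma^2$.

In the second case, $0\preceq W\preceq W^k\preceq I$. The matrix $\Sigma^k=\mathbb E[v^k(v^k)^\top\mid\text{all masks}]$ satisfies $\Sigma^{k+1}\preceq W^k\Sigma^kW^k+\sigma^2(I-W^k)^2$. Since $t^2+(1-t)^2\le1$ on $[0,1]$, induction gives $\Sigma^k\preceq\sigma^2I$. ∎

**Theorem 2 (Componentwise upper bounds).** *Under Assumptions 1–2 and (3), the iterates have bounded second moments. With $A$ as in Lemma 1,*

$$T_\infty\le6An\sigma^2,\qquad C_\infty\le\frac{24A\alpha^2n\sigma^2}{\gamma^2},\qquad U_\infty\le\frac{\alpha\sigma^2}{\mu n}+\frac{24A\alpha^2\kappa^2\sigma^2}{\gamma^2}.$$

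*Proof.* Write $|v|^2=\mathbb E\|v\|^2/n$ and $z=y-\tilde y$. Set

$$U_k=\mathbb E\|\bar x^k-x^*\|^2,\qquad c_k=|x^k_\perp|^2,\qquad N_k=|z^k_\perp|^2+A\sigma^2.$$

Then $|y_\perp^k|^2\le2N_k$. Moreover, $z^{k+1}=W^kz^k+r^k$ with $\|r^k\|\le L\|x^{k+1}-x^k\|$, and $\bar z^k=\frac1n\sum_i\nabla f_i(x_i^k)$. It follows that

$$|x^{k+1}-x^k|\le(2+\alpha L)\sqrt{c_k}+\alpha|z_\perp^k|+\alpha\sqrt A\,\sigma+\alpha L\sqrt{U_k}.$$

The square of the right side is at most $17c_k+4\alpha^2N_k+4\alpha^2L^2U_k$.

A gradient step on $f$ contracts the distance to $x^*$ by $1-\alpha\mu$, and $\bar\epsilon^k$ is conditionally centered with second moment at most $\sigma^2/n$. Using (2), the triangle inequality and convexity of the square, we obtain

$$\begin{aligned}
U_{k+1}&\le(1-\alpha\mu)U_k+\alpha\mu\Big[\kappa^2c_k+\frac{\alpha\sigma^2}{\mu n}\Big],\\
c_{k+1}&\le(1-\tfrac\gamma2)c_k+\tfrac\gamma2\Big[\frac{8\alpha^2}{\gamma^2}N_k\Big],\\
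N_{k+1}&\le(1-\tfrac\gamma2)N_k+\tfrac\gamma2\Big[A\sigma^2+\frac{4L^2}{\gamma^2}\big(17c_k+4\alpha^2N_k+4\alpha^2L^2U_k\big)\Big].
\end{aligned}$$

Given $N$, put $c=8\alpha^2N/\gamma^2$ and $U=\kappa^2c+\alpha\sigma^2/(\mu n)$. At $(U,c,N)$ the last bracket equals

$$A\sigma^2+\frac{16\alpha^3L^3\kappa\sigma^2}{\gamma^2n}+\Big(\frac{544\alpha^2L^2}{\gamma^4}+\frac{16\alpha^2L^2}{\gamma^2}+\frac{128\alpha^4L^4\kappa^2}{\gamma^4}\Big)N,$$

which is at most $1.01A\sigma^2+0.6N$ by (3). The box $[0,U]\times[0,c]\times[0,N]$ is therefore invariant for every $N\ge3A\sigma^2$, so the three sequences are bounded. Taking upper limits gives $\limsup_kN_k\le3A\sigma^2$, and the claims follow. ∎

## 4 Properties of Dropout on an Alternating Path

### 4.1 The Instance

Let $d=1$, let $n$ be even, and fix $\delta\in(0,\frac14]$, $M>0$ and $q\in(0,\frac12]$.

- **Network.** Edge $e\in\{1,\dots,n-1\}$ joins agents $e$ and $e+1$. Its weight $w_e$ is $a=\frac12-\delta$ for odd $e$ and $\delta$ for even $e$. All self-weights are at least $1/2$, so $0\preceq W^k\preceq I$.
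- **Objectives.** Let $s_i=-1$ for $i\le n/2$ and $s_i=1$ otherwise. Set $f_i(x)=\frac12\big(\mu+(L-\mu)s_i\big)x^2$ and $x^0=0$. Assumption 1 holds with $x^*=0$.
- **Noise.** For odd $i$, let $\epsilon_i^k=M(b_i^k-q)$, with independent Bernoulli$(q)$ variables $b_i^k$. For even $i$, let $\epsilon_i^k=b_i^k=0$. Thus $\sigma^2=M^2q(1-q)$.

The masks follow Definition 2, and $\alpha$ is admissible. In Sections 4 and 5, the symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on $L$, the score, the gate, $\delta$ and $M$.

Let $D$ be the difference operator, $D_ev=v_{e+1}-v_e$. Then $W^k=I-D^\top\operatorname{diag}(w\xi^k)D$. Each zero-sum vector $v$ has a unique *potential* $\psi$ with $v=D^\top\psi$, namely $\psi_e=-\sum_{i\le e}v_i$. Consequently,

$$\|\psi\|\le n\|v\|,\qquad \|\psi\|_1\le n^{3/2}\|v\|,\qquad \|v\|\le n\|Dv\|, \tag{4}$$

where the last bound follows from $\|v\|^2=(Dv)^\top\psi$. With $r_i^k=f_i'(x_i^{k+1})-f_i'(x_i^k)$, the tracker obeys

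$$y^{k+1}=W^ky^k+M(b^{k+1}-b^k)+r^k. \tag{5}$$

### 4.2 Energy and Decay Bounds

**Lemma 3 (Gap and energy).** *We have $p_{\min}\delta/n^2\le\gamma\le12/n^2$. Suppose $v^{k+1}=W^kv^k+D^\top J^k+\rho^k$, where $v^k$ is $\mathcal F^k$-measurable and all three processes have bounded second moments. Then*

$$\langle\|Dv\|^2\rangle\lesssim\langle\|J\|^2\rangle+n^2\langle\|\rho_\perp\|^2\rangle.$$

*Proof.* Since $I-W^k\preceq I-(W^k)^2\preceq2(I-W^k)$,

$$p_{\min}\delta\|Dv\|^2\le\mathbb E\big[\|v\|^2-\|W^kv\|^2\mid\mathcal F^k\big]\le\|Dv\|^2.$$

The bounds on $\gamma$ follow from (4) and the test vector $v_i=i-(n+1)/2$.

For the energy bound, project onto $\mathbf 1^\perp$ and use (4) to absorb $\rho_\perp$ into $J$. Squaring $v^{k+1}-D^\top J^k=W^kv^k$ gives

$$\|v^{k+1}\|^2-2(Dv^{k+1})^\top J^k\le\|W^kv^k\|^2.$$

Averaging yields $p_{\min}\delta\langle\|Dv\|^2\rangle\le2\langle\|Dv\|^2\rangle^{1/2}\langle\|J\|^2\rangle^{1/2}$. ∎

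**Lemma 4 (Decay without dropout).** *Let $v=D^\top J$, and let $\psi^t$ be the potential of $(W)^tv$, where $(W)^t$ is the $t$-th power of the base matrix. Then*

$$\|(W)^tv\|\lesssim(t+1)^{-3/4}\exp\Big(-\frac{\delta t}{2n^2}\Big)\|J\|_1,\qquad\|\psi^t\|\lesssim(t+1)^{-1/4}\|J\|_1.$$

*Proof.* Let $\Lambda=I-W$. For any $u$, put $F_e=w_eD_eu$ and $F_0=0$. Telescoping $F_e^2$ gives the discrete Agmon inequality

$$\delta^2|D_eu|^2\le F_e^2\le2\|F\|\,\|D^\top F\|\le2\|\Lambda^{1/2}u\|\,\|\Lambda u\|. \tag{6}$$

On $\mathbf 1^\perp$ the spectrum of $\Lambda$ lies in $[\delta/n^2,1]$. Hence $\|\Lambda^m(W)^t\|_2\lesssim(t+1)^{-m}\exp(-\delta t/(2n^2))$ for $m\in\{\frac12,1\}$.

Apply (6) to $u=(W)^tu'$ and to $u=\Lambda^{-1/2}(W)^tu'$, for unit vectors $u'\perp\mathbf 1$. By duality, $\|(W)^tv\|$ and $\|\Lambda^{-1/2}(W)^tv\|$ satisfy the two stated bounds. Finally, $D$ has full row rank, so $\|\Lambda^{-1/2}D^\top\psi\|^2=\sum_e\psi_e^2/w_e\ge\|\psi\|^2$. ∎

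### 4.3 Balance Laws and A Priori Bounds

A path has no cycles, so the long-run flow of the tracker through each edge is zero. Its mean slope is therefore determined by the times at which the edge is dropped.

**Lemma 5 (Balance laws).** *We have $\langle\bar y\rangle=0$, and for every edge $e$,*

$$\langle D_ey\rangle=\langle(1-\xi_e)D_ey\rangle, \tag{7}$$

$$w_e\langle\xi_eD_ex\rangle=\alpha\sum_{i\le e}\langle y_i\rangle, \tag{8}$$

$$n\langle\bar x\rangle=-(\kappa-1)\langle s^\top x\rangle. \tag{9}$$

*Proof.* By Theorem 2, the time differences of $x$, $y$ and $g$ average to zero. Summing the two recursions in (1) over $i\le e$ gives $\langle\xi_eD_ey\rangle=0$ and (8). The identity $\bar x^{k+1}=\bar x^k-\alpha\bar y^k$ gives $\langle\bar y\rangle=0$. Then (9) follows from

$$\bar y^k=\mu\bar x^k+\frac{L-\mu}{n}s^\top x^k+\bar\epsilon^k. \tag{10}$$

∎

**Lemma 6 (A priori bounds).**

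(a) $\langle\|Dx\|^2\rangle\lesssim\alpha^2n^2\langle\|y_\perp\|^2\rangle$ *and* $\langle\|Dx\|^2+\|r\|^2\rangle\lesssim q/n^3$.

(b) $\langle\|Dy\|^2\rangle\lesssim nq$ *and* $\sum_e\langle1-\xi_e\rangle\lesssim nq$.

(c) $\langle\|y\|_1\rangle\lesssim n(nq+\sqrt q)$.

*Proof.* (a) The first bound is Lemma 3 with $\rho=-\alpha y$. By (3), $\alpha L\lesssim n^{-4}$. Theorem 2 and (10) give $\langle\|y_\perp\|^2\rangle\lesssim n^3q$ and $\langle\bar y^2\rangle\lesssim q$. The second bound follows because $\|r^k\|\le L(\|Dx^k\|+\alpha\|y^k\|)$.

(b) The process $u=y-Mb$ satisfies $u^{k+1}=W^ku^k+M(W^k-I)b^k+r^k$. Apply Lemma 3 with $J_e=-Mw_e\xi_eD_eb$ to get the first bound. The second follows from

$$1-p_e^{k+1}\le\mathbb 1\{S_e^k\ge S_0\}\lesssim|D_ex^k|^2+|D_ey^k|^2. \tag{11}$$

(c) Rewrite the same recursion with the base matrix:

$$u_\perp^{k+1}=Wu^k_\perp+D^\top J^k,\qquad J_e=w_e\big[(1-\xi_e)D_ey-MD_eb\big]+\psi_e,$$

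where $\psi$ is the potential of $r_\perp$. By (a), (b), (4) and Cauchy–Schwarz, $\langle\|J\|_1\rangle\lesssim nq+\sqrt q$. The first kernel in Lemma 4 sums to $O(\sqrt n)$ over $t$, so $\langle\|u_\perp\|\rangle\lesssim\sqrt n\,(nq+\sqrt q)$. Now use $\|y\|_1\le\sqrt n\|u_\perp\|+2M\|b\|_1+n|\bar y|$. ∎

## 5 Lower Bounds under a Fixed Gate

Fix a score and a gate, with $S_0<4$ if $\nu=1$. We call a pair $(j,l)$ with $b_j^l=1$ a *spike*. We first tune the instance so that an isolated spike triggers the gate at exactly one time step. We then show that the effects of different spikes add up.

### 5.1 One Spike

Let $j$ be odd and far from both ends, and let $\mathbf 1_j$ be the $j$-th unit vector. Without dropout, the first three responses of (5) to a unit spike are

$$\begin{aligned}
h^0&=\mathbf 1_j,\\
h^1&=(W-I)h^0=\delta\mathbf 1_{j-1}-\tfrac12\mathbf 1_j+a\mathbf 1_{j+1},\\
h^2&=Wh^1=a\delta(\mathbf 1_{j-2}-2\cdot\mathbf 1_j+\mathbf 1_{j+2}).
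\end{aligned}$$

Write $\operatorname{osc}(v)=\max_iv_i-\min_iv_i$. Then $\operatorname{osc}(h^1)=1-\delta$ and $\operatorname{osc}(h^2)=3a\delta$.

**Lemma 7 (A single trigger).** *Let $\mathcal A_j=\{j-1,j\}$ if $\nu=0$, and $\mathcal A_j=\{j\}$ if $\nu=1$. There are $\delta$, $M$ and a continuity point $S_*>S_0$ of $\varphi$ such that:*

(a) *In $Mh^\nu$, the edges of $\mathcal A_j$ have tracker score $S_*$. All other tracker scores in $Mh^t$, $0\le t\le\nu$, are below $S_0$.*

(b) $M\operatorname{osc}(h^{\nu+1})<\eta_y\sqrt{S_0}$.

(c) $\sum_{e\in\mathcal A_j}D_eh^{\nu+1}>0$.

*Proof.* If $\nu=0$, take $\delta=1/8$ and $S_0<M^2/\eta_y^2<S_0/(1-\delta)^2$. The sum in (c) is $a-\delta=1/4$.

If $\nu=1$, the condition $S_0<4$ lets us choose $M$ with

$$\frac{M^2}{M^2/2+\eta_y^2}<S_0<\frac{M^2}{M^2/4+\eta_y^2}.$$

The left side is the largest score in $Mh^0$. As $\delta\to0$, the score of edge $j$ in $Mh^1$ tends to the right side. The other scores in $Mh^1$ tend to $0$ or to $M^2/(M^2/2+4\eta_y^2)$. Thus (a) and (b) hold for small $\delta>0$, and the sum in (c) is $2a\delta$.

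In both cases the conditions are open in $M$, and $S_*$ is strictly increasing in $M$. We can therefore avoid the countably many discontinuities of $\varphi$. ∎

Fix these $\delta$ and $M$, and let $\pi=1-\varphi(S_*)>0$. Each edge $e$ has one odd endpoint $j$. Define $\beta_e=\pi MD_eh^{\nu+1}$ if $e\in\mathcal A_j$, and $\beta_e=0$ otherwise. This depends only on the parity of $e$, and we use the same two values near the ends. By Lemma 7(c),

$$\beta_{\rm odd}+\beta_{\rm even}>0. \tag{12}$$

### 5.2 Many Spikes

The number of spikes during one mixing time grows with $n$, and they interact through the gate. The next result controls this interaction uniformly in $n$.

**Proposition 8 (The tracker tilts).** *For every $\varepsilon>0$ there are $q_0>0$ and $n_0$ with the following property. For all even $n\ge n_0$, all $q\le q_0n^{-\nu}$, all $\mu\in(0,L]$ and all admissible $\alpha$,*

$$\sum_e\big|\langle D_ey\rangle-q\beta_e\big|\le\varepsilon nq,\qquad\langle\|y_\perp\|^2\rangle\le\varepsilon n^3q.$$

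*Proof.* Fix an integer $R\ge4$. Below, $o(\cdot)$ refers to $n\to\infty$ and $qn^\nu\to0$ with $R$ fixed, uniformly in $\alpha$ and $\mu$. The *rate* of a family of events is the long-run average of their number per iteration.

The response to a spike $(j,l)$ under the actual masks is

$$\Phi^0=\mathbf 1_j,\qquad\Phi^1=(W^l-I)\mathbf 1_j,\qquad\Phi^{t+1}=W^{l+t}\Phi^t\quad(t\ge1).$$

It is supported within distance $t$ of $j$, and $\|\Phi^t\|_1\le1$. For $t\ge1$ it has zero sum, and its oscillation is nonincreasing.

*Step 1: Most spikes are good.* Let $\theta>0$ depend only on $R$ and the fixed parameters; it is chosen in Step 2. Call an agent or edge *near* if its index is within $10R$ of $j$. The spike $(j,l)$ is *good* if:

- (G1) $l\ge1$ and $10R<j<n-10R$;
- (G2) no other spike occurs at a near agent during $[l-1,l+R]$;
- (G3) $|D_ey^{l-1}|\le\theta$ on near edges, and $\nu|y_j^{l-1}|\le\theta$;
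- (G4) $|D_ex^k|\le\theta$ and $|r_i^k|\le\theta$ for near $e,i$ and $k\in[l-1,l+R]$.

Violations of (G1) have rate $O_R(q)$, and violations of (G2) have rate $O_R(nq^2)$. Since $b^l$ is independent of $y^{l-1}$, Markov's inequality and Lemma 6(b,c) bound the rate for (G3) by

$$q\cdot O_R\big(nq+\nu n(nq+\sqrt q)\big).$$

For (G4), a union bound over all locations and Lemma 6(a) give $O_R(q/n^3)$. Thus bad spikes have rate $o(nq)$.

*Step 2: A good spike behaves as if isolated.* We claim that, for $\theta$ small enough, every good spike has two properties.

- (P1) During $[l,l+R]$, no edge within $2R$ of $j$ is dropped, except possibly edges of $\mathcal A_j$ at time $l+\nu+1$.
- (P2) For $e\in\mathcal A_j$ and $k=l+\nu+1$, we have $|1-p_e^k-\pi|\le1/R$ and $|D_ey^k-MD_eh^{\nu+1}|\le1/R$.

Put $\zeta^{-1}=y^{l-1}$ and $\zeta^t=y^{l+t}-M\Phi^t$ for $t\ge0$. By (5) and (G2), at near agents,

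$$\zeta^{t+1}=W^{l+t}\zeta^t+r^{l+t}\qquad(-1\le t<R).$$

The matrices are stochastic and tridiagonal. Whatever the masks are, (G3) and (G4) therefore give $|\zeta_i^t-y_j^{l-1}|\le12R\theta$ for $|i-j|\le3R$ and $t\le R$.

The absolute score ignores the common offset $y_j^{l-1}$, and for the relative score this offset is at most $\theta$. Hence, on edges within $2R$ of $j$, the difference between $S_e^{l+t}$ and the tracker score of $M\Phi^t$ tends to zero uniformly as $\theta\to0$.

For small $\theta$ the scores at time $l-1$ are below $S_0$, so none of these edges is dropped at time $l$. By Lemma 7(a), the same holds through time $l+\nu$, and only $\mathcal A_j$ can be dropped at time $l+\nu+1$. In particular, $\Phi^t=h^t$ for $t\le\nu+1$. For $t\ge\nu+1$, Lemma 7(b) and monotonicity of the oscillation keep these scores below $S_0$. This proves (P1). Continuity of $\varphi$ at $S_*$ gives (P2).

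*Step 3: Old spikes carry little energy.* Let $\hat y^k$ be the sum of $M\Phi_{j,l}^{k-l}$ over all spikes with $0\le k-l<R$, and let $z=y-\hat y$. Then $z^k$ is $\mathcal F^k$-measurable. By (5),

$$z^{k+1}=W^kz^k+D^\top J^k+r^k,\qquad J^k=M\sum_{j:\ b_j^{k+1-R}=1}\psi_{j,k+1-R},$$

where $\psi_{j,l}$ is the potential of $\Phi^R_{j,l}$.

Each potential is supported within $R$ of its spike and has entries of modulus at most $1$. For a good spike, (P1) gives $\Phi^R=(W)^{R-\nu-2}\Phi^{\nu+2}$. The potential of $\Phi^{\nu+2}$ has $\ell^1$-norm at most $6$, so Lemma 4 gives $\|\psi_{j,l}\|^2\lesssim R^{-1/2}$. By (G2), the support of $\psi_{j,l}$ is disjoint from those of the other spikes at time $l$.

The bad spikes contribute at most $O_R(1)$ times their number to $\|J^k\|^2$. Step 1 and Lemmas 3 and 6(a) now yield

$$\langle\|Dz\|^2\rangle\lesssim\big(R^{-1/2}+o(1)\big)nq. \tag{13}$$

Also $\langle\|\hat y\|^2\rangle\le\langle\|\hat y\|_\infty\|\hat y\|_1\rangle=O_R(nq)$. By (4),

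$$\langle\|y_\perp\|^2\rangle\lesssim\big(R^{-1/2}+o(1)\big)n^3q. \tag{14}$$

*Step 4: Irregular drops are negligible.* Call a drop *regular* if it is one of the exceptions in (P1) for some good spike. Suppose edge $e$ has an irregular drop at time $k+1$. Then $S_e^k\ge S_0$.

Consider the spikes with $0\le k-l<R$ and $|j-e|\le R+1$. By (P1), none of them is good. The drops for which a bad one exists have rate $o(nq)$, by Step 1. If no such spike exists, then $D_ey^k=D_ez^k$, and (11) applies with $z$ in place of $y$.

By (13) and Lemma 6(a), irregular drops therefore have rate $\lesssim(R^{-1/2}+o(1))nq$. Cauchy–Schwarz and Lemma 6(b) give

$$\sum_e\big\langle\mathbb 1\{\text{irregular drop at }e\}\,|D_ey|\big\rangle\lesssim\big(R^{-1/4}+o(1)\big)nq. \tag{15}$$

*Step 5: Regular drops produce the tilt.* Let $e\in\mathcal A_j$. Put $\chi^k=b_j^{k-\nu-1}$, and let $\chi_*^k\le\chi^k$ indicate that this spike occurs and is good. Since $\chi^k$ is $\mathcal F^k$-measurable,

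$$\langle\chi(1-\xi_e)\rangle=\langle\chi(1-p_e)\rangle.$$

Replacing $\chi$ by $\chi_*$ changes either side by at most $\langle\chi-\chi_*\rangle$. Using (P2) and $\langle\chi\rangle=q$, we obtain

$$\big|\langle\chi_*(1-\xi_e)D_ey\rangle-q\beta_e\big|\lesssim q/R+\langle\chi-\chi_*\rangle.$$

The last terms sum to $o(nq)$ over the edges. An edge outside every $\mathcal A_j$ has no regular drops and has $\beta_e=0$. Combining this with (7) and (15),

$$\sum_e\big|\langle D_ey\rangle-q\beta_e\big|\lesssim\big(R^{-1/4}+o(1)\big)nq.$$

The hidden constants here and in (14) do not depend on $R$. Choose $R$ large, and then $q_0$ small and $n_0$ large. ∎

### 5.3 Main Result: a Persistent Bias

**Theorem 9 (Lower bounds for every fixed gate).** *Fix $L$, a score and a gate, with $S_0<4$ if $\nu=1$. There are positive constants $\delta,M,q_0,c,n_0$ with the following property. For every even $n\ge n_0$, every $\mu\in(0,L]$ and every admissible $\alpha$, the instance with $q=q_0n^{-\nu}$ has $\gamma\asymp n^{-2}$ and*

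$$T_\infty\ge\frac{c\,n\sigma^2}{\gamma^{1-\nu/2}},\qquad C_\infty\ge\frac{c\,\alpha^2n\sigma^2}{\gamma^{3-\nu/2}},\qquad U_\infty\ge B_\infty^2\ge\frac{c\,(\kappa-1)^2\alpha^2\sigma^2}{\gamma^{3-\nu/2}}.$$

*The long-run fraction of dropped edges is $O(q)$.*

*Proof.* We apply Proposition 8 with a small $\varepsilon$. Call a nonnegative sequence $(\omega_e)$ a *weight of order $t$* if

$$\omega_e\lesssim n^t,\qquad|\omega_{e+1}-\omega_e|\lesssim n^{t-1},\qquad\omega_e\gtrsim n^t\ \text{ for }n/4\le e\le3n/4.$$

Pairing consecutive edges gives $\sum_e\omega_e\beta_e=(\beta_{\rm odd}+\beta_{\rm even})\sum_{e\text{ odd}}\omega_e+O(n^t)$. By (12) and Proposition 8, for all small $\varepsilon$ and large $n$,

$$\sum_e\omega_e\langle D_ey\rangle\gtrsim n^{t+1}q, \tag{16}$$

with a constant independent of $\varepsilon$.

*Tracking error.* Summation by parts gives $s^\top v=\sum_em_eD_ev$, where $m_e=\min\{e,n-e\}$. This is a weight of order $1$, so $\langle s^\top y\rangle\gtrsim n^2q$. Hence $T_\infty\ge\langle s^\top y\rangle^2/n\gtrsim n^3q^2$.

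*Consensus error.* For a zero-sum vector $v$, summation by parts also gives

$$\sum_{i\le e}v_i=-\sum_{e'}\Gamma_{ee'}D_{e'}v,\qquad\Gamma_{ee'}=\frac{\min\{e,e'\}\,(n-\max\{e,e'\})}{n}.$$

The kernel $\Gamma$ takes values in $[0,n]$ and is $1$-Lipschitz in each index. It is at least $n/16$ on $[n/4,3n/4]^2$. Therefore $\omega_{e'}=\sum_em_e\Gamma_{ee'}/w_e$ is a weight of order $3$. Taking $v=\langle y\rangle$ and using (8),

$$-\langle s^\top x\rangle=\alpha\sum_e\omega_e\langle D_ey\rangle-\sum_em_e\langle(1-\xi_e)D_ex\rangle.$$

The first term is $\gtrsim\alpha n^4q$ by (16). By Cauchy–Schwarz, Lemma 6(a,b) and the second bound of Proposition 8, the second term has modulus

$$\lesssim n\cdot(nq)^{1/2}\cdot(\alpha^2n^2\cdot\varepsilon n^3q)^{1/2}=\sqrt\varepsilon\,\alpha n^4q.$$

For small $\varepsilon$ we conclude that $-\langle s^\top x\rangle\gtrsim\alpha n^4q$. Hence $C_\infty\gtrsim\alpha^2n^7q^2$.

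*Bias.* By (9), $B_\infty\gtrsim(\kappa-1)\alpha n^3q$.

Now substitute $\sigma^2\asymp q$, $q=q_0n^{-\nu}$ and $\gamma\asymp n^{-2}$. The last claim is Lemma 6(b). ∎

**Remark 1 (What is tight).** For the absolute score and $\kappa\ge2$, all three network terms of Theorem 2 are attained up to constants. The gate may retain every edge with probability at least $0.999$; this changes only the constants. The remaining term $\alpha\sigma^2/(\mu n)$ is attained by $f_i(x)=\mu x^2/2$, for which $\bar x^k$ performs centralized stochastic gradient descent.

The local objectives in Theorem 9 are convex when $\kappa\le2$. When $\kappa=1$ they are identical, and the bounds on $C_\infty$ and $T_\infty$ still hold.

**Remark 2 (The law of the masks does not explain the error).** Run a second copy of (1) with fresh noise and the masks of the first run. Assumption 2 holds for the joint history, with the same $\gamma$. Given the masks, the new iterates are linear in the fresh noise, so their bias is zero. Theorem 2 applies with $A=2$ and gives the network factor $\gamma^{-2}$.

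The gated run has consensus error larger by a factor $\Omega(n^2)$ for the absolute score and $\Omega(n)$ for the rule of GT-PD. This excess comes from the dependence between the masks and the noise.

## 6 The Isolation Accuracy Tradeoff

In Theorem 9 the gap is small because the network is long. It can also be small because the gate is severe, as it must be to isolate adversaries. By [1, Lemma 10], isolation does not affect honest mixing if honest edges are always retained. We now quantify the cost when the score has to make that distinction.

**Theorem 10 (The cost of a severe gate).** *Fix $L$, a relative score and $0<S_0<S_1<4$. There are $M,q_0,c>0$ with the following property. Let $\varphi$ be any gate with tolerance $S_0$ and $p:=\varphi(S_1)\le c$. Take the instance with $n=2$, $\delta=1/4$ and $q=q_0p_{\min}$. Then $\gamma\ge\frac34p_{\min}$. For all $\mu\in(0,L]$ and all $\alpha$ satisfying (3) with $\frac34p_{\min}$ in place of $\gamma$,*

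$$T_\infty\ge\frac{c\,\sigma^2}{p},\qquad C_\infty\ge\frac{c\,\alpha^2\sigma^2}{p^3}.$$

*If also $p^2\le c\,p_{\min}$, then $B_\infty^2\ge c\,(\kappa-1)^2\alpha^2\sigma^2p_{\min}/p^4$.*

*Proof.* Hidden constants in this proof do not depend on $\varphi$. Write $\rho=p_{\min}\le p$, and take $q_0\le1$. A retained edge halves the difference between the agents, so $\gamma\ge3\rho/4$.

Choose $M$ so that $(-M/8,M/8)$ has tracker score above $S_1$. Then choose $\theta\in(0,M/8)$ so that the same holds for every pair within $2\theta$, coordinatewise, of $(-u/2,u/2)$ with $u\in[M/4,M]$.

*Decomposition.* Let $X=x_2-x_1$, $Y=y_2-y_1$, $b=b_1$ and $m=\bar y-\frac M2(b-q)$. Theorem 2, (10) and $\alpha L\le\rho^2$ give

$$\langle Y^2\rangle\lesssim q_0,\qquad\langle X^2+m^2\rangle\lesssim q_0\rho^2.$$

Fix $q_0$ so small that $\langle\mathbb 1\{S<S_0\}\rangle\ge1/2$.

Define $P^0=0$ and $P^{k+1}=(1-\xi^k/2)P^k+\xi^kMb^k/2$, so that $0\le P^k\le M$. By (5),

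$$Y=P-Mb+Z,\qquad Z^{k+1}=(1-\xi^k/2)Z^k+r_2^k-r_1^k.$$

Any adapted recursion $v^{k+1}=(1-\xi^k/2)v^k+F^k$ with bounded first moments satisfies

$$\rho\langle|v|\rangle\le\langle\xi|v|\rangle\le2\langle|F|\rangle. \tag{17}$$

Applied to $X$, this gives $\langle\xi|X|\rangle\lesssim\alpha$, and hence $\langle\|r\|_1\rangle\lesssim\alpha L\le\rho^2$. Applied to $Z$, it gives $\langle|Z|\rangle\lesssim\rho$.

Let $N=\lfloor1/(2p)\rfloor$. Let $\mathcal B_k$ be the event that $|Z^t|+|m^t|>\theta$ for some $t\in[k-2N,k]$. Each of $|Z|$ and $|m|$ increases by at most $\|r^t\|_1$ per step. Markov's inequality gives $\langle\mathbb 1_{\mathcal B}\rangle\lesssim\rho+N\rho^2\lesssim\rho$.

*Freezing.* Realize the masks as $\xi^t=\mathbb 1\{\upsilon^t\le p_1^t\}$, with independent uniform variables $\upsilon^t$. For $k-2N\le l\le k-N-2$, consider the event

$$S^{l-1}<S_0,\qquad b^l=1,\qquad b^t=0\ \text{ and }\ \upsilon^t>p\quad\text{for }l<t\le k.$$

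These events are disjoint in $l$. Each has probability at least $\Pr(S^{l-1}<S_0)\,q(1-p)^{4N}$. Let $\mathcal E_k$ be their union with $\mathcal B_k$ removed. For small $p$, the loss $O(\rho)$ is negligible, and $\langle\mathbb 1_{\mathcal E}\rangle\gtrsim q/p$.

On $\mathcal E_k$ we have $\xi^l=1$, so $P^{l+1}\ge M/2$ and $P^{l+2}\ge M/4$. For $l<t\le k$ and small $p$, the pair $y^t$ lies within $2\theta$ of $(-P^t/2,P^t/2)$. Thus, for $l<t<k$, the inequality $P^t\ge M/4$ implies $S^t>S_1$ and $\xi^{t+1}=0$. By induction,

$$\xi^t=0,\qquad P^t\ge M/4,\qquad Y^t\ge M/8\qquad(k-N\le t\le k).$$

In particular, $X^{k-N}-X^k\ge\alpha NM/8$. Therefore $\langle Y^2\rangle\gtrsim q/p$ and $\langle X^2\rangle\gtrsim\alpha^2q/p^3$, which proves the first two bounds.

*Bias.* Write $X=-\alpha(V+V')$, where $V$ and $V'$ start at zero and follow the recursion of (17) with inputs $P$ and $Z-Mb$. We have $V\ge0$ always and $V^k\ge NM/4$ on $\mathcal E_k$. Hence $\langle V\rangle\gtrsim q/p^2$, while (17) gives $\langle|V'|\rangle\lesssim1$. If $p^2/\rho$ is small enough, then $-\langle X\rangle\gtrsim\alpha q/p^2$, and (9) finishes the proof. ∎

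**Remark 3 (Two-tier and exponential gates).** For the two-tier gate, which equals $p$ above $S_0$, we have $p_{\min}=p$ and $\gamma=3p/4$. For $\kappa\ge2$, Theorem 10 then matches all three network terms of Theorem 2, using the score of GT-PD.

For the exponential gate of GT-PD and large $\lambda$, it gives $C_\infty\gtrsim\alpha^2\sigma^2e^{3\lambda(S_1-S_0)}$. If only the tracker channel is used ($\eta_x=\infty$), then $p_{\min}=e^{-\lambda(4-S_0)}$. Taking $S_1$ close to $4$ brings all three exponents arbitrarily close to those of Theorem 2.

## 7 Discussion and Conclusion

Under the assumptions of [1], the network term in each steady-state bound of [1, Corollary 17] can be improved by exactly one power of the gap. Large self-weights remove the cubic dependence on static networks, but they do not remove it under gated dropout. Double stochasticity preserves the network average of the trackers. It does not prevent a gate from moving tracker mass steadily from one side of the network to the other, and differences in curvature turn that displacement into a bias of the average iterate.

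**Limitations and future directions.** For the relative score with a fixed gate and positive semidefinite mixing, we place the worst-case exponent in $[5/2,3]$ but do not determine it. Our instances are chosen after the gate, so they do not exclude tuning a gate to a known noise law until it never fires on honest edges. They use skewed noise, and the worst case under symmetric noise remains open. Like the bounds they match, our results concern the clean dynamics; we do not treat active clipping or the leaky variant GT-PD-L.
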